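\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PLI}{P\L{}I}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{\LARGE\bf On the limits of bounded contraction metrics for incrementally stable gradient flows satisfying \L{}ojasiewicz inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Riemannian contraction metric that is uniformly bounded above and below certifies incremental exponential stability, and recent results on nonconvex gradient flows are proved by constructing one. We show that such a metric need not exist. In every dimension $n\ge3$ we construct a real-analytic cost $f$, satisfying a global Polyak--\L{}ojasiewicz inequality, whose gradient flow is incrementally exponentially stable with overshoot arbitrarily close to one, yet has no uniformly bounded contraction metric at any rate. For $n\le2$, every incrementally exponentially stable autonomous $C^1$ system on $\R^n$ has such a metric. We also locate the threshold in the curvature. Consider a nonempty class of costs defined by a $\mathcal K_\infty$ \L{}ojasiewicz rate $\alpha$ with $\int^\infty\alpha^{-2}<\infty$ and a Hessian lower bound $-m(f-f^*)$, with $m$ positive, continuous and nondecreasing. It contains a counterexample exactly when $n\ge3$ and $\int^\infty m/\alpha^2=\infty$.
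\end{abstract}

\begin{keywords}
contraction metrics, converse theorems, gradient flows, \L{}ojasiewicz inequality
\end{keywords}

\section{Introduction}

Contraction analysis \cite{LS} proves that trajectories approach each other by finding a Riemannian metric in which tangent vectors shrink. When the metric lies between two positive multiples of the identity, the system is incrementally exponentially stable (IES) in the Euclidean norm. Oliveira, de Oliveira, Sznaier and Sontag \cite{OOSS} apply this method to gradient flows with a nondegenerate minimizer and a generalized Polyak--\L{}ojasiewicz inequality (\PLI), $\|\nabla f\|\ge\alpha(f-f^*)$ with $\alpha\in\mathcal K_\infty$. They always obtain a metric that is bounded below. They obtain an upper bound, and hence IES, in two cases: when $f$ is strongly convex outside a bounded set, and when $\nabla^2f$ is bounded below and $\alpha^{-2}$ is integrable at infinity.

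Their metrics are scalar multiples of the identity, so one may hope that general metrics would reach every IES gradient flow. Existing converse theorems point in that direction. A converse already appears in \cite{LS}. Giesl \cite{Giesl} constructs contraction metrics on the basin of an exponentially stable equilibrium, without uniform bounds on the whole basin. The closest result is that of Andrieu, Jayawardhana and Praly \cite{AJP}, who prove that IES is equivalent to the existence of a uniformly bounded contraction metric under global bounds on the derivatives of the vector field. Those bounds never hold when $\alpha^{-2}$ is integrable at infinity, because the cost then grows faster than quadratically.

The negative results we know of restrict how a certificate may depend on the state. Stable switched systems may lack a common quadratic Lyapunov function \cite{DM}, and stable polynomial systems may lack a polynomial one \cite{AKP,ZZG}. We know of no earlier example of an IES system for which every uniformly bounded Riemannian metric fails.

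This paper proves three results.
\begin{enumerate}
\item For $n\ge3$ there are real-analytic costs, satisfying the standing assumption of \cite{OOSS}, whose gradient flows are IES but have no uniformly bounded contraction metric. The overshoot can be arbitrarily close to one. The obstruction also applies to state-dependent weighted $\ell_p$ norms with $1<p<\infty$, and it survives perturbations that are small in the Whitney $C^1$ topology.
\item For $n\le2$, every autonomous $C^1$ system that is IES on $\R^n$ has a uniformly bounded contraction metric, with an arbitrarily small loss of rate. No bound on the Jacobian is needed.
\item For the integrable \L{}ojasiewicz rates of \cite{OOSS}, an integral test decides how much negative curvature a counterexample requires. If the rate may be chosen freely and $n\ge3$, negative curvature growing arbitrarily slowly suffices, while bounded negative curvature does not.
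\end{enumerate}

\section{Preliminaries}

\subsection{Incremental Stability}

Let $g\in C^1(\R^n,\R^n)$, and let $\varphi(t,x)$ be the flow of
\begin{equation}\label{eq:ode}
\dot x=g(x).
\end{equation}
We write $\nabla g$ for the Jacobian, $\Phi(t,x)=\partial\varphi(t,x)/\partial x$ for the transition matrix, and $\|\cdot\|$ for the Euclidean norm. A dot over a function of $x$ denotes its derivative along the flow.

The system is \emph{IES with rate $\nu>0$ and overshoot $c$} if it is forward complete and $\varphi(t,\cdot)$ is $ce^{-\nu t}$-Lipschitz for every $t\ge0$. Equivalently,
\begin{equation}\label{eq:ies}
\|\Phi(t,x)\|\le ce^{-\nu t},\qquad x\in\R^n,\ t\ge0.
\end{equation}
Such a system has a unique equilibrium $x^*$. We will use Coppel's inequality $\|\Phi(t,x)\|\le\exp\int_0^t\mu_2(\nabla g)$, where $\mu_2(A)$ is the largest eigenvalue of $(A+A^\top)/2$.

\subsection{\L{}ojasiewicz Rates and Concavity Bounds}

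Throughout, $m:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing. The function $\alpha$ is of class $\mathcal K_\infty$: continuous, strictly increasing, unbounded, and zero at zero.

\begin{definition}
The class $\F_n(\alpha,m)$ consists of the proper functions $f\in C^2(\R^n)$ with a unique minimizer $x^*$ such that $\nabla^2f(x^*)\succ0$ and, with $f^*=f(x^*)$,
\[
\|\nabla f\|\ge\alpha(f-f^*),\qquad \nabla^2f\succeq-m(f-f^*)I .
\]
\end{definition}

These costs satisfy Assumption 1 of \cite{OOSS}. Their gradient flow is \eqref{eq:ode} with $g=-\nabla f$. Bounded $m$ corresponds to what \cite{OOSS} calls magnitude-bounded concavity. A \emph{global} \PLI\ is the case $\alpha(s)=\sqrt{\mu s}$ with $\mu>0$.

\begin{assumption}\label{as:rate}
We have $\alpha(s)=O(\sqrt s)$ as $s\to0$, and
\[
\int_1^\infty\frac{ds}{\alpha(s)}=\infty,\qquad
\int_1^\infty\frac{ds}{\alpha(s)^2}<\infty .
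\]
\end{assumption}

The last condition is the \emph{strong}-\PLI\ of \cite{OOSS}. The other two are necessary for $\F_n(\alpha,m)$ to be nonempty. Indeed, $\|\nabla f\|^2=O(f-f^*)$ near $x^*$, and every point of $\R^n$ flows into the compact set $\{f\le f^*+1\}$ along a path of length at most $\int_1^\infty1/\alpha$.

\subsection{Bounded Metrics and Uniformly Convex Certificates}

\begin{definition}
A \emph{bounded contraction metric} with rate $\nu>0$ is a $C^1$ symmetric matrix function $M$ on $\R^n$ such that $\beta_1I\preceq M\preceq\beta_2I$ for some $\beta_1,\beta_2>0$ and
\begin{equation}\label{eq:metric}
\dot M+M\nabla g+\nabla g^\top M\preceq-2\nu M .
\end{equation}
\end{definition}

Its existence implies IES \cite[Prop.~2]{OOSS}. Our examples exclude a much weaker object, a Finsler structure in the spirit of \cite{FS} in which the flow may even expand.

\begin{definition}\label{def:cert}
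A \emph{uniformly convex certificate} is a family of norms $N_x$ on $\R^n$, with $N_x(v)$ continuous in $(x,v)$, such that:
\begin{itemize}
\item[(a)] for some $K$, $\|v\|\le N_x(v)\le K\|v\|$ for all $x,v$;
\item[(b)] for each $\theta>0$ there is $\gamma>0$, independent of $x$, such that $N_x(u),N_x(v)\le1$ and $N_x(u-v)\ge\theta$ imply $N_x(\frac{u+v}2)\le1-\gamma$;
\item[(c)] for some $\lambda\ge0$ and all $x$, $v$ and $t\ge0$,
\[
N_{\varphi(t,x)}(\Phi(t,x)v)\le e^{\lambda t}N_x(v).
\]
\end{itemize}
\end{definition}

A bounded contraction metric gives the certificate $N_x(v)=(v^\top M(x)v/\beta_1)^{1/2}$. Property (b) also holds for every weighted norm $\|Q(x)v\|_p$ with $1<p<\infty$.

\section{Existence of Bounded Contraction Metrics}

All proofs are in the appendix.

\subsection{Incremental Stability Without a Bounded Metric}

\begin{theorem}\label{th:main}
Let $n\ge3$ and $c>1$. Suppose that $\alpha$ satisfies Assumption~\ref{as:rate} and that
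\begin{equation}\label{eq:div}
\int_1^\infty\frac{m(s)}{\alpha(s)^2}\,ds=\infty .
\end{equation}
Then some real-analytic $f\in\F_n(\alpha,m)$, which also satisfies a global \PLI, has the following properties.
\begin{itemize}
\item[(i)] Its gradient flow is IES with rate $1$ and overshoot $c$.
\item[(ii)] This flow has no uniformly convex certificate. In particular, it has no bounded contraction metric.
\item[(iii)] For some continuous $\varepsilon:\R^n\to(0,\infty)$, statements (i) and (ii) hold for the flow of every $C^1$ field $g$ with
\begin{equation}\label{eq:near}
\|g+\nabla f\|+\|\nabla g+\nabla^2f\|\le\varepsilon\quad\text{on }\R^n .
\end{equation}
\end{itemize}
\end{theorem}

The idea comes from the two matrices
\begin{equation}\label{eq:A}
A_\pm=\begin{pmatrix}1&0\\ \pm\delta^2&1-\delta\end{pmatrix},
\end{equation}
all of whose products have norm at most $1+\delta$. For any $M\succeq I$, the parallelogram law gives
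\[
\max_\pm\,(A_\pm e_1)^\top M(A_\pm e_1)\ge e_1^\top Me_1+\delta^4 .
\]
We modify a convex cost inside thin cells, each of which applies $A_+$ or $A_-$ to directions transverse to the flow. The entrance point of each cell is a limit of trajectories arriving from more distant cells of both signs. A continuous metric takes almost the same value on all these arrivals. For one of the signs, $e_1^\top Me_1$ must therefore be larger by nearly $\delta^4$ at the entrance of the distant cell. Repeating the argument makes the metric unbounded.

The edges of the cells could destroy IES. We prevent this by arranging that a trajectory, after its first cell, crosses further cells only near their axes.

\subsection{A Converse Theorem in the Plane}

The construction uses two directions transverse to the flow. With fewer, there is no counterexample, gradient or otherwise.

\begin{theorem}\label{th:plane}
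Let $n\le2$, and let \eqref{eq:ode} be IES with rate $\nu$. For every $\nu'\in(0,\nu)$ there is a $C^\infty$ bounded contraction metric with rate $\nu'$.
\end{theorem}

In the plane, the variational equation is triangular in a frame aligned with $g$. We measure time by the contraction of area, which makes every trajectory complete in both directions. Bounded changes of frame then remove the off-diagonal term wherever one diagonal rate dominates the other. Elsewhere, the diagonal terms absorb it.

\subsection{The Curvature Threshold}

Two sufficient conditions hold in every dimension. The first is a variant of the classical Gramian construction \cite{Khalil,AJP}. The second follows from the proof of \cite[Thm.~3]{OOSS} with a variable $m$.

\begin{proposition}\label{pr:suff}
(a) If \eqref{eq:ode} is IES and $\mu_2(\nabla g)$ is bounded above, then it has a bounded contraction metric.

(b) If $f\in\F_n(\alpha,m)$ and $\int_1^\infty m/\alpha^2<\infty$, then its gradient flow has a bounded contraction metric.
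\end{proposition}

For $n\ge3$ both conditions are sharp. Call a class of costs \emph{certifiable} if each IES gradient flow arising from it has a bounded contraction metric.

\begin{theorem}\label{th:class}
(a) Under Assumption~\ref{as:rate}, $\F_n(\alpha,m)$ is certifiable if and only if $n\le2$ or $\int_1^\infty m/\alpha^2<\infty$.

(b) The class $\bigcup_{\alpha\in\mathcal K_\infty}\F_n(\alpha,m)$ is certifiable if and only if $n\le2$ or $m$ is bounded.
\end{theorem}

\subsection{Discussion}

By \cite[Thm.~1]{OOSS}, the gradient flows of Theorem~\ref{th:main} do have contraction metrics that are bounded below. Thus an upper bound cannot be added to that theorem, even if IES is assumed and all loss of rate is accepted.

The restriction $c>1$ is necessary, since $M=I$ works when $c=1$. Uniform convexity cannot be dropped from Definition~\ref{def:cert} either. For any IES system and $0\le\nu'<\nu$, the norms $\sup_{t\ge0}e^{\nu't}\|\Phi(t,x)v\|$ are continuous and satisfy (a) and (c). Bounded continuous Finsler structures therefore certify strictly more systems than bounded Riemannian metrics exactly when $n\ge3$.

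\section{Example}

Let $n\ge3$, $\alpha(s)=s^p$ with $\frac12<p\le1$, and $m(s)=(1+s)^q$ with $q\ge0$. By Theorem~\ref{th:class}, the class is certifiable exactly when $q<2p-1$. For the rate $p=\frac34$ of a quartic cost, the threshold is $q=\frac12$. Below it, every cost has a bounded contraction metric of the scalar form used in \cite{OOSS}. At the threshold, some IES flow has no bounded contraction metric of any form.

Closer to the ordinary \PLI, take $\alpha(s)=\sqrt s\,\log(e+s)$ and $m(s)=\log^q(e+s)$. The class is certifiable exactly when $q<1$, so logarithmic growth of the negative curvature already permits a counterexample.

\section{Conclusion}

Incremental exponential stability of an autonomous $C^1$ system on $\R^n$ is equivalent to the existence of a bounded contraction metric when $n\le2$. For $n\ge3$ the equivalence fails, even for analytic gradient flows satisfying a strong-\PLI, and \eqref{eq:div} identifies the classes in which it fails. Our examples reach a fixed ball in uniformly bounded time and use infinitely many scales. We do not know whether a polynomial cost can behave in the same way.

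\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}

Write $x=(y,z)\in\R^{n-1}\times\R$, and let $e_1,e_2$ be the first two coordinate vectors. Steps 1--6 produce a smooth cost satisfying (i)--(iii), and Step 7 makes it analytic. The cells combine two known devices: positive definite factorizations realized by gradient fields \cite{Bal,AG}, and changes of the derivative along one orbit, as in Franks' lemma \cite{Franks}.

\emph{Step 1: the matrices.}
For $0<\delta\le\frac12$, define on $\R^{n-1}$
\[
V_\pm=I\pm\delta e_2e_1^\top,\quad D=I-\delta e_2e_2^\top,\quad A_\pm=V_\pm DV_\pm^{-1}.
\]
Thus $A_\pm$ is \eqref{eq:A} on the first two coordinates and the identity on the others. The symmetric matrices
\[
H_{1,\pm}=\log(V_\pm V_\pm^\top),\qquad H_{2,\pm}=-\log(V_\pm DV_\pm^\top)
\]
are $O(\delta)$ and satisfy $A_\pm=e^{-H_{2,\pm}}e^{-H_{1,\pm}}$.

Fix a smooth $\chi$, compactly supported in the open unit ball of $\R^{n-1}$ and equal to $1$ near $0$. Put $q_{i,\pm}(u)=\frac12\chi(u)u^\top H_{i,\pm}u$. Then $\|\nabla^2q_{i,\pm}\|\le C_0\delta$, with $C_0$ independent of $\delta$. Fix $\delta$ so that
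\[
C_0\delta\le\tfrac12,\qquad e^{(10C_0+4)\delta}\le c .
\]
Define a norm on $\R^n$ by
\[
\|v\|_*^2=\max(\delta|v_1|,|v_2|)^2+\sum_{i\ne2}v_i^2 .
\]
It satisfies $\|v\|\le\|v\|_*\le(1+\delta)\|v\|$. Since $|{\pm\delta^2v_1}+(1-\delta)v_2|\le\max(\delta|v_1|,|v_2|)$, its operator norm satisfies
\begin{equation}\label{eq:star}
\|\diag(A,\theta)\|_*\le1,\quad A\in\{I,A_+,A_-\},\ 0\le\theta\le1 .
\end{equation}

\emph{Step 2: a convex cost with a flat channel.}
Let $\omega_0\ge0$ be smooth, nondecreasing, zero near $0$, and within $1$ of $4\alpha^2$; a smoothed staircase will do. Choose $\Lambda\ge2$ with $2\Lambda s\ge\min(1,4\alpha(s)^2)$ for all $s\ge0$, and put $\omega(s)=\omega_0(s)+2\Lambda s$. Then $\omega\ge4\alpha^2$. Also $s/\alpha(s)^2\le2\int_{s/2}^\infty\alpha^{-2}\to0$, so $\omega\le5\alpha^2$ for large $s$.

By Assumption~\ref{as:rate}, $s\mapsto\int_0^s\omega^{-1/2}$ maps $[0,\infty)$ onto itself. Its inverse $F$ is smooth, equals $\Lambda r^2/2$ near $r=0$, and satisfies $F'^2=\omega(F)$ and $F''\ge\Lambda$. Choose $R>0$ with
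\begin{equation}\label{eq:R}
\int_{F(R)}^\infty\alpha^{-2}\le\delta .
\end{equation}
Let $\psi$ be smooth and convex, with $\psi(u)=0$ for $u\le0$ and $\psi(u)=u-1$ for $u\ge2$. Set
\[
\rho(x)=\|x\|+\psi(2z-R-\|x\|),\qquad f_0=F\circ\rho .
\]
The map $(u,w)\mapsto u+\psi(w-u)$ is convex and nondecreasing in each variable. Hence $\rho$ is convex, and $f_0$ is smooth, convex and proper. On $\|x\|\le R$ we have $f_0=F(\|x\|)$ and $\nabla^2f_0\succeq\Lambda I$.

For $x\ne0$, $\nabla\rho=(1-\psi')x/\|x\|+2\psi'e_n$, and $\psi'>0$ only where $z>0$. Thus $\|\nabla\rho\|^2\ge(1-\psi')^2+4\psi'^2\ge\frac45$, and
\[
\|\nabla f_0\|^2\ge\tfrac45\omega(f_0),\qquad \partial_zf_0>0\ \text{ for }z>0 .
\]
In the channel $\|y\|\le4$, $z\ge R+6$, the cost is $f_0=G(z):=F(2z-R-1)$, with $G'^2=4\omega(G)$.

Put $z_0=R+7$. By \eqref{eq:div},
\[
\int_{z_0}^\infty\frac{m(G)}{G'}\,dz=\int_{G(z_0)}^\infty\frac{m(s)}{4\omega(s)}\,ds=\infty .
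\]
We can therefore choose levels $z_0<z_1<\cdots\to\infty$ with $\int_{z_{k-1}}^{z_k}m(G)/G'=3$. In each interval $(z_{k-1},z_k)$ choose smooth functions $\beta_{1,k},\beta_{2,k}$ with disjoint compact supports, the first lying above the second, such that
\[
0\le\beta_{i,k}\le m(G),\qquad\int\frac{\beta_{i,k}}{G'}\,dz=1 .
\]

\emph{Step 3: the cells.}
Give each $k\ge1$ a parent $\pi(k)\in\{0,\dots,k-1\}$ and a sign $\sigma_k$, so that every pair $(j,\pm)$ with $j\ge0$ occurs infinitely often. Start with $\eta_0=0\in\R^{n-1}$ and $r_0=1$. At stage $k$ we choose, in this order, an axis $\eta_k$ different from all earlier ones, a width $\ell_k$, and a radius $r_k$, with
\begin{equation}\label{eq:geom}
\begin{gathered}
\|\eta_k-\eta_{\pi(k)}\|\le r_{k-1}/2,\\
0<r_k\le\ell_k\le\tfrac14\min_{j<k}\|\eta_k-\eta_j\| .
\end{gathered}
\end{equation}
These conditions give $\ell_k\le r_{k-1}/8$, $r_k\le8^{-k}$ and $\|\eta_k\|<1$. Further smallness conditions on $\ell_k$ and $r_k$ follow. Define
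\[
h_k(y,z)=\ell_k^2\sum_{i=1}^2\beta_{i,k}(z)\,q_{i,\sigma_k}\Big(\frac{y-\eta_k}{\ell_k}\Big),
\]
and let $f=f_0+\sum_kh_k$. The function $h_k$ is supported in the interior of the cell
\[
Z_k=\{\|y-\eta_k\|\le\ell_k\}\times[z_{k-1},z_k].
\]
So $f$ is smooth, and only $h_k$ affects the slab $z_{k-1}\le z\le z_k$.

For fixed $k$, as $\ell_k\to0$, both $h_k$ and $\nabla h_k$ tend to zero uniformly, and
\begin{equation}\label{eq:hess}
\|\nabla^2h_k\|\le C_0\delta(\beta_{1,k}+\beta_{2,k})+O(\ell_k).
\end{equation}
The first term on the right is at most $m(G)/2$. Taking each $\ell_k$ small, we obtain $|h_k|\le1$, $f>F(R)$ and $\partial_zf\ge G'/2$ on $Z_k$, and also
\begin{equation}\label{eq:strict}
f>0,\quad\|\nabla f\|^2>\tfrac14\omega(f),\quad\nabla^2f\succ-m(f)I
\end{equation}
for all $x\ne0$. Hence $f\in\F_n(\alpha,m)$, and $\{f\le F(R)\}$ is the ball $\|x\|\le R$.

A \emph{passage} through slab $k$ is a piece of trajectory that starts in $\{\|y\|\le3\}\times[z_{k-1},z_k]$ and stops on reaching $z=z_{k-1}$. It is \emph{complete} if it starts at $z=z_k$. Its \emph{matrix} is $\Phi(t,x)$, where $x$ is its starting point and $t$ its duration. Put
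\[
\epsilon_k=2^{-k}\delta,\qquad\theta_k=G'(z_{k-1})/G'(z_k)\le1 .
\]
For small $\ell_k$, and then small $r_k$, the gradient flow has the following properties.
\begin{itemize}
\item[(S1)] Throughout any passage, $\|\Phi(t,x)\|<e^{5C_0\delta}$.
\item[(S2)] A passage starting in $Z_k$ ends with $\|y-\eta_k\|<2\ell_k$.
\item[(S3)] A complete passage starting with $\|y-\eta_k\|\ge\ell_k$ changes $y$ by less than $\ell_k$, and its matrix satisfies $\|\Phi-\diag(I,\theta_k)\|_*<\epsilon_k$.
\item[(S4)] The matrix of a complete passage starting with $\|y-\eta_k\|\le r_k$ satisfies $\|\Phi-\diag(A_{\sigma_k},\theta_k)\|_*<\epsilon_k$.
\end{itemize}

For (S1), convexity of $f_0$ gives $\mu_2(-\nabla^2f)\le\|\nabla^2h_k\|$. Since $dt\le2|dz|/G'$, the time integral of \eqref{eq:hess} is at most $4C_0\delta+O(\ell_k)$, and Coppel's inequality applies.

The vertical segments of the channel with $\|y-\eta_k\|\ge\ell_k$ are trajectories, with matrix exactly $\diag(I,\theta_k)$. This gives (S3), and (S2) follows by uniqueness of solutions.

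The axis $y=\eta_k$ is also a trajectory. On it, $\dot z=-G'$ and
\[
\nabla^2f=\diag(\beta_{1,k}H_{1,\sigma_k}+\beta_{2,k}H_{2,\sigma_k},\,G'').
\]
Its matrix is therefore exactly $\diag(A_{\sigma_k},\theta_k)$, and (S4) follows by continuity.

\emph{Step 4: nearby fields and their trajectories.}
For each $k$, (S1)--(S4) are strict inequalities on compact families of trajectory pieces transverse to the levels of $z$. By continuous dependence, they persist for every $g$ sufficiently $C^1$-close to $-\nabla f$ on $\{\|y\|\le4\}\times[z_{k-1},z_k]$. These compact sets form a locally finite family. Hence there is a continuous $\varepsilon>0$ such that \eqref{eq:near} implies (S1)--(S4) for all $k$. Decreasing $\varepsilon$, we also obtain:
\begin{itemize}
\item[(P1)] $\mu_2(\nabla g)\le-1$ on $\|x\|\le R$, and $\mu_2(\nabla g)\le1$ outside the cells;
\item[(P2)] $\nabla f^\top g\le-\alpha(f)^2$ on $\|x\|\ge R$;
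\item[(P3)] $\dot z<0$ on $z\ge z_0$.
\end{itemize}
Fix any such $g$. By (P2) and \eqref{eq:R}, it is forward complete, and every trajectory enters the ball $\|x\|\le R$ within time $\delta$ and stays there.

Two rules describe the motion in the channel.
\begin{itemize}
\item[(T1)] A passage through slab $k$ that starts in $Z_k$ ends with $\|y-\eta_{\pi(k)}\|\le r_{k-1}$.
\item[(T2)] Let $i>j\ge0$. A complete passage through slab $i$ that starts with $\|y-\eta_j\|\le r_i$ is of type (S3), and ends with $\|y-\eta_j\|\le r_{i-1}$.
\end{itemize}
Rule (T1) follows from (S2) and $2\ell_k+r_{k-1}/2\le r_{k-1}$. For (T2), \eqref{eq:geom} gives $\|y-\eta_i\|\ge4\ell_i-r_i\ge\ell_i$ at the start. The final distance to $\eta_j$ is then at most $r_i+\ell_i\le r_{i-1}$.

Consequently, a trajectory that meets $Z_k$ leaves slab $k$ and makes only passages of type (S3) until it reaches the disc
\[
\Delta_j=\{\|y-\eta_j\|\le r_j\}\times\{z_j\},\qquad j=\pi(k).
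\]
If $j\ge1$, then $\Delta_j\subset Z_j$, the next passage is of type (S4), and the argument repeats. By (P3), no cell is met after level $z_0$ has been crossed.

\emph{Step 5: incremental stability.}
Consider a trajectory on $[0,t]$. If it meets the cells, let $t_1$ and $t_2$ be the first and last times in $[0,t]$ at which it does. By Step 4, the part between these times consists of at most two end pieces covered by (S1), and complete passages of type (S3) or (S4) through distinct slabs.

By \eqref{eq:star}, the product of the matrices of those complete passages has $*$-norm at most $\prod_{k\ge1}(1+\epsilon_k)\le e^\delta$. Its Euclidean norm is thus at most $e^{2\delta}$. The transition from $t_1$ to $t_2$ has norm at most $e^{(10C_0+2)\delta}$.

On the rest of $[0,t]$, apply (P1) and Coppel's inequality. The total time outside the ball is at most $\delta$, so
\[
\|\Phi(t,x)\|\le e^{(10C_0+2)\delta}\,e^{\delta}\,e^{-(t-\delta)}\le ce^{-t}.
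\]
This proves (i) for $g$.

\emph{Step 6: no certificate exists.}
Fix $j\ge0$. For $i\ge j$, let $E_{j,i}$ be the set of points at which trajectories from $\{\|y-\eta_j\|\le r_i\}\times\{z_i\}$ cross level $z_j$. By (T2), these are nonempty compact subsets of $\Delta_j$ that decrease with $i$.

Their diameters tend to zero. Indeed, by Step 5, two such trajectories stay within $2cr_i$ of each other. When the first reaches $\Delta_j$, the second is within $2cr_i$ of the crossing point. Since $g$ is transverse to level $z_j$ along the compact set $\Delta_j$, the second crosses at distance $O(r_i)$ from that point, with a constant independent of $i$. Therefore $E_{j,i}$ shrinks to a single point $p_j\in\Delta_j$.

Suppose now that $N$ is a uniformly convex certificate, with constants $K$ and $\lambda$. Let $\gamma$ correspond to $\theta=\delta^2/K$ in Definition~\ref{def:cert}(b), and put $u_\pm=e_1\pm\delta^2e_2$. For any $x$, the number $L=\max_\pm N_x(u_\pm)$ lies in $[1,2K]$, and $N_x(u_+-u_-)/L\ge\delta^2/K$. Applying (b) to $u_\pm/L$ gives $N_x(e_1)\le(1-\gamma)L$. Hence
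\begin{equation}\label{eq:gain}
\max_\pm N_x(u_\pm)\ge N_x(e_1)+\gamma .
\end{equation}

Given $j$, choose a sign $\sigma$ attaining this maximum at $x=p_j$. There are infinitely many $k$ with $\pi(k)=j$ and $\sigma_k=\sigma$. For each of them, the trajectory from $p_k$ makes one passage of type (S4), followed by passages of type (S3), and arrives at a point $x_k\in E_{j,k-1}$. In particular, $x_k\to p_j$ as $k\to\infty$. By (P2), the travel time is at most
\[
T_j=\int_{\min_{\Delta_j}f}^\infty\alpha^{-2},
\]
and $T_j\to0$ as $j\to\infty$ because $f$ is proper.

Let $\Phi_k$ be the transition matrix from $p_k$ to $x_k$. The product of the corresponding model matrices in (S3) and (S4) sends $e_1$ to $u_\sigma$. By \eqref{eq:star}, it differs from $\Phi_k$ in $*$-norm by at most $\prod_{i>j}(1+\epsilon_i)-1\le2\epsilon_j$. Thus $\|\Phi_ke_1-u_\sigma\|\le4\epsilon_j$. Properties (a) and (c) now give
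\[
e^{\lambda T_j}N_{p_k}(e_1)\ge N_{x_k}(\Phi_ke_1)\ge N_{x_k}(u_\sigma)-4K\epsilon_j .
\]
Since $N_{p_k}(e_1)\le K$, it follows that
\[
N_{p_k}(e_1)\ge N_{x_k}(u_\sigma)-K(4\epsilon_j+e^{\lambda T_j}-1).
\]
For all large $j$, the subtracted term is at most $\gamma/4$. For such a $j$ and large $k$, continuity gives $N_{x_k}(u_\sigma)\ge N_{p_j}(u_\sigma)-\gamma/4$. By \eqref{eq:gain}, every large $j$ therefore has some $k>j$ with
\[
N_{p_k}(e_1)\ge N_{p_j}(e_1)+\gamma/2 .
\]
Iterating contradicts $N_x(e_1)\le K$. This proves (ii) for $g$.

\emph{Step 7: an analytic cost.}
We use Whitney's approximation theorem \cite{Whitney}: if $u\in C^2(\R^n)$ and $\varepsilon_1:\R^n\to(0,\infty)$ is continuous, there is a real-analytic $\tilde u$ such that all derivatives of $\tilde u-u$ of order at most two are bounded in absolute value by $\varepsilon_1$.

Apply it to $u=f/\|x\|^2$, which is smooth and equals $\Lambda/2$ near $0$. Put $\tilde f=\|x\|^2\tilde u$. For small enough $\varepsilon_1$, the function $\tilde f$ is proper, $\nabla^2\tilde f\succ0$ near $0$, and $g=-\nabla\tilde f$ satisfies \eqref{eq:near} with $\varepsilon/2$. The strict inequalities \eqref{eq:strict} persist outside a fixed small ball. Inside that ball, $\tilde f$ and $\nabla\tilde f$ agree with $\Lambda\|x\|^2/2$ and $\Lambda x$ up to arbitrarily small relative errors, and $\omega(\tilde f)=2\Lambda\tilde f$. So \eqref{eq:strict} holds for $\tilde f$ at all $x\ne0$.

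Since $\omega(s)\ge\max(4\alpha(s)^2,2\Lambda s)$, the cost $\tilde f$ belongs to $\F_n(\alpha,m)$ and satisfies a global \PLI. It has properties (i)--(iii), with $\varepsilon/2$ in place of $\varepsilon$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:plane}}

We first need a matrix version of the smoothing of Lyapunov functions \cite{Wilson}. Its proof is Friedrichs' commutator argument.

\begin{lemma}\label{le:smooth}
Let $X\subseteq\R^n$ be open and forward invariant. Let $B$ and $M$ be continuous $k\times k$ matrix functions on $X$, with $M$ symmetric and $0\prec\beta_1I\preceq M\preceq\beta_2I$. Suppose that $v^\top M(x)v$ is nonincreasing along $\dot x=g(x)$, $\dot v=B(x)v$. Then for every $\epsilon>0$ there is a smooth symmetric $\tilde M$ on $X$ with $\frac12\beta_1I\preceq\tilde M\preceq2\beta_2I$ and
\[
\dot{\tilde M}+\tilde MB+B^\top\tilde M\preceq2\epsilon\tilde M .
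\]
\end{lemma}

\begin{proof}
Put $S=MB+B^\top M$. As $t\downarrow0$, locally uniformly in $\xi$,
\[
M(\varphi(t,\xi))-M(\xi)\preceq-tS(\xi)+o(t)I .
\]
Let $\kappa_r\ge0$ be a standard mollifier of radius $r$, and put $M_r=\kappa_r*M$. Integrate the inequality against $\kappa_r(x-\xi)$, change variables by the flow, divide by $t$, and let $t\downarrow0$. This gives
\[
-\int M(\xi)\dv_\xi[\kappa_r(x-\xi)g(\xi)]\,d\xi\preceq-(\kappa_r*S)(x).
\]
The left side differs from $\dot M_r(x)$ by
\[
\int(M(\xi)-M(x))\dv_\xi[\kappa_r(x-\xi)(g(\xi)-g(x))]\,d\xi .
\]
As $g\in C^1$, this divergence is bounded in $L^1$, uniformly for small $r$ and for $x$ in a compact set. It is supported in $\|\xi-x\|\le r$, so the integral tends to zero. Hence $\dot M_r+M_rB+B^\top M_r\preceq o(1)I$ locally uniformly.

Take a locally finite smooth partition of unity $(\chi_i)_{i\ge1}$ with compact supports in $X$, and put $\tilde M=\sum_i\chi_iM_{r_i}$. Then
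\[
\dot{\tilde M}=\sum_i\chi_i\dot M_{r_i}+\sum_i\dot\chi_i(M_{r_i}-M).
\]
Choose $r_i$ so small that the total error from index $i$, both in $\tilde M-M$ and in the differential inequality, is at most $2^{-i}\beta_1\min(\epsilon,\frac12)$.
\end{proof}

We now prove the theorem. Choose $\nu_1\in(\nu',\nu)$ and put $\epsilon=(\nu-\nu_1)/3$. The transition matrices of
\begin{equation}\label{eq:shift}
\dot v=(\nabla g+\nu_1I)v
\end{equation}
have norm at most $ce^{-3\epsilon t}$.

\emph{Step 1: scalar equations.}
Let $a$ be continuous on an open forward invariant set, and suppose that $\exp(-\int_0^ta)\le ce^{-3\epsilon t}$ along all trajectories. Define
\[
W(x)=\sup_{t\ge0}\exp\Big(2\int_0^t\big(2\epsilon-a(\varphi(r,x))\big)\,dr\Big).
\]
The supremum can be restricted to $t\le\epsilon^{-1}\log c$, so $W$ is continuous. It takes values in $[1,c^2]$, and $Wv^2$ is nonincreasing along $\dot v=(2\epsilon-a)v$. Let $\tilde W$ be given by Lemma~\ref{le:smooth}. Multiplying $v$ by $\tilde W^{1/2}$ turns $\dot v=-av$ into $\dot v=-\tilde av$, where $\tilde a$ is continuous and $\tilde a\ge\epsilon$. Applied to \eqref{eq:shift}, this proves the theorem for $n=1$.

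\emph{Step 2: triangular form and a new clock.}
Let $n=2$ and $X=\R^2\setminus\{x^*\}$. Equation \eqref{eq:shift} preserves the line field $\R g$. In the oriented orthonormal frame with first vector $g/\|g\|$, it reads
\begin{equation}\label{eq:tri}
\dot v_1=-av_1+bv_2,\qquad\dot v_2=-dv_2,
\end{equation}
with $a,b,d$ continuous on $X$. Each change of the variable $v$ below is continuous on $X$, has a continuous derivative along the flow, and is bounded with bounded inverse. Forward transition matrices therefore stay uniformly bounded. We reuse the letters $a,b,d$ after each change.

Step 1 applies to both diagonal entries, so we may assume $a,d\ge\epsilon$. Introduce a new time by $ds=(a+d)\,dt$. Every maximal trajectory in $X$ is then defined for all $s\in\R$. This is clear in a direction in which $t$ is unbounded. If a backward trajectory ends at a finite time $t_-<0$, then $\|g\|$ is unbounded along it. Up to bounded factors,
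\[
\exp\Big(-\int_t^0a\Big)\quad\text{equals}\quad\frac{e^{\nu_1|t|}\|g(x)\|}{\|g(\varphi(t,x))\|},
\]
so $\int_{t_-}^0a=\infty$, as required.

We obtain a continuous flow $\phi_s$ on $X$, defined for all $s\in\R$. A prime on a function of $x$ will denote $d/ds$. Inside integrals we write $a_r$ for $a(\phi_rx)$, and similarly for other functions. After dividing the coefficients by $a+d$, \eqref{eq:tri} holds in the new time with $a,d>0$ and $a+d=1$.

\emph{Step 3: bounded coefficients.}
Put
\[
\bar a=\int_0^1a_r\,dr,\qquad U=\int_0^1(1-r)a_r\,dr .
\]
Then $U'=\bar a-a$ and $\bar a'=a\circ\phi_1-a$. Replacing $(v_1,v_2)$ by $(e^{-U}v_1,e^Uv_2)$ changes $(a,d)$ into $(\bar a,1-\bar a)$. We may thus assume that $p=a-d$ has a continuous derivative with $|p'|\le2$.

Replacing $v_1$ by $v_1-hv_2$ leaves $a$ and $d$ unchanged, and replaces $b$ by
\begin{equation}\label{eq:shear}
b-ph-h' .
\end{equation}
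The off-diagonal entry of the transition matrix over $[0,s]$ is $e^{-\int_0^sa}J(s,x)$, where
\[
J(s,x)=\int_0^sb_r\,e^{\int_0^rp}\,dr .
\]
Hence $J$ is bounded on $[0,1]\times X$. Take
\[
h=-\int_0^1J(s,x)\,ds=-\int_0^1(1-r)b_r\,e^{\int_0^rp}\,dr .
\]
This function is bounded, and $h'=b-ph-J(1,\cdot)$. The new coefficient \eqref{eq:shear} is $J(1,\cdot)$, so we may also assume that $b$ is bounded.

\emph{Step 4: removing the coupling.}
Put $p^+=\max(p,\frac14)$ and $p^-=\min(p,-\frac14)$, and define
\[
h^+=\int_{-\infty}^0b_r\,e^{-\int_r^0p^+}dr,\quad
h^-=-\int_0^\infty b_r\,e^{\int_0^rp^-}dr .
\]
The integrands are bounded by $e^{-|r|/4}\sup|b|$. Thus $h^\pm$ are bounded and continuous on $X$, and $(h^\pm)'=b-p^\pm h^\pm$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Apply \eqref{eq:shear} with
\[
h=\chi(p)h^++\chi(-p)h^- .
\]
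The new $b$ is bounded because $|p'|\le2$, and it vanishes where $|p|\ge\frac12$. Where $|p|<\frac12$, we have $4ad=1-p^2>\frac34$. Hence $b^2\le4\Gamma ad$ everywhere for some constant $\Gamma>0$, and
\[
\tfrac12(v_1^2+\Gamma v_2^2)'=-av_1^2+bv_1v_2-\Gamma dv_2^2\le0 .
\]
In the original variables, this quadratic form is a matrix function $M_0$ on $X$. It is continuous, has a continuous derivative along the flow, is uniformly bounded above and below, and satisfies \eqref{eq:metric} with rate $\nu_1$.

\emph{Step 5: the equilibrium.}
By \eqref{eq:ies}, $\nabla g(x^*)+\nu_1I$ is Hurwitz. So some constant $P\succ0$ satisfies \eqref{eq:metric} with rate $\nu_1$ on a ball $\|x-x^*\|\le r$. For $\tau>0$, let
\[
\zeta(x)=\chi\big(\tau\log(r/\|x-x^*\|)\big).
\]
This function equals $1$ near $x^*$ and $0$ outside the ball. Since $\|g(x)\|=O(\|x-x^*\|)$ on the ball, $|\dot\zeta|=O(\tau)$ uniformly.

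The matrix $M=\zeta P+(1-\zeta)M_0$ is continuous on $\R^2$ and uniformly bounded above and below. It satisfies \eqref{eq:metric} with a rate $\nu_2=\nu_1-O(\tau)$, because the only additional term is $\dot\zeta(P-M_0)$. Choose $\tau$ with $\nu_2>\nu'$. Lemma~\ref{le:smooth}, applied with $B=\nabla g+\nu_2I$ and tolerance $\nu_2-\nu'$, completes the proof. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pr:suff}}

(a) Suppose that \eqref{eq:ies} holds and $\mu_2(\nabla g)\le m_0$, with $m_0\ge0$. For $0<\nu_1<\nu$, put
\[
M(x)=I+2(m_0+\nu_1)\int_0^\infty e^{2\nu_1t}\Phi(t,x)^\top\Phi(t,x)\,dt .
\]
This function is continuous and bounded, and $M\succeq I$. Along \eqref{eq:shift}, the derivative of $\|v\|^2$ is at most $2(m_0+\nu_1)\|v\|^2$, while the integral term contributes exactly $-2(m_0+\nu_1)\|v\|^2$. So $v^\top Mv$ is nonincreasing, and Lemma~\ref{le:smooth} with $\epsilon<\nu_1$ gives the metric.

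(b) Choose $\nu,s_0>0$ with $\nabla^2f\succeq\nu I$ on $\{f-f^*\le s_0\}$. Let $w\in C^1$ be nondecreasing and zero near $0$, with $w'=(m+\nu)/\alpha^2$ on $[s_0,\infty)$. It is bounded because $m\ge m(0)>0$ and $\int_1^\infty m/\alpha^2<\infty$. For $M=e^{2w(f-f^*)}I$, the left side of \eqref{eq:metric} equals
\[
-2e^{2w}\big(w'\|\nabla f\|^2I+\nabla^2f\big)\preceq-2\nu M .
\]
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:class}}

Part (a) combines Theorems~\ref{th:main} and~\ref{th:plane} with Proposition~\ref{pr:suff}(b). Sufficiency in part (b) follows from Theorem~\ref{th:plane} and Proposition~\ref{pr:suff}(a).

For necessity in part (b), let $n\ge3$ and let $m$ be unbounded. Choose $s_k\ge1$ with $m(s_k)\ge2^k$, and put
\[
w(s)=\frac1{(1+s)^2}+\sum_{k\ge1}\frac{e^{-s/s_k}}{2^ks_k},\qquad
\alpha(s)^2=\frac{\min(s,1)}{w(s)} .
\]
The function $w$ is continuous, strictly decreasing and integrable, and $\sqrt{w(s)}\ge1/(1+s)$. Hence $\alpha$ is of class $\mathcal K_\infty$ and satisfies Assumption~\ref{as:rate}. Moreover,
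\[
\int_1^\infty\frac m{\alpha^2}\ge\sum_{k\ge1}\int_{s_k}^\infty\frac{e^{-s/s_k}}{s_k}\,ds=\sum_{k\ge1}e^{-1}=\infty .
\]
Theorem~\ref{th:main} now gives a cost in $\F_n(\alpha,m)$ whose gradient flow is IES and has no bounded contraction metric. \hfill$\blacksquare$

\end{document}
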